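\documentclass{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\sgn}{sgn}

\title{Ergodicity of Probabilistic Path Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Path Hamiltonian Monte Carlo (PPHMC) samples distributions on orthant complexes, such as the space of phylogenetic trees, and the main theorem of Dinh, Bilge, Zhang and Matsen (2017) states that it is ergodic.
However, that statement is false without a further hypothesis: for every step size and every number $T\ge2$ of integrator steps, there is a Gaussian target on which the continuous coordinates never change.
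We give a short proof of the theorem in exactly the cases where it is true: with a convention on a null set of trajectories, PPHMC is ergodic if and only if the set reachable from each point has positive measure.
The proof replaces the construction of paths between states by a connectedness argument, which yields irreducibility and aperiodicity together.
We verify the condition for $T=1$, for potentials with sublinear gradient, and under a sharp bound on the step size.
In particular, PPHMC is ergodic for the phylogenetic posterior of Dinh et al.\ at every step size and every $T$.
\end{abstract}

\section{Introduction}

Hamiltonian Monte Carlo (HMC) produces distant Metropolis proposals by drawing a random momentum and integrating Hamilton's equations \citep{duane,neal}.
To use it in phylogenetics, one must let the particle move through a space made of many orthants, one for each tree topology \citep{bhv}.
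Building on the reflective integrator of \citet{afshar}, \citet{dinh} introduced Probabilistic Path HMC (PPHMC), in which the particle selects a random orthant whenever it meets a wall.
Their main result (their Theorem 3.1) is that the resulting Markov chain is ergodic.
Its proof uses six lemmas, on reversibility, volume preservation, $k$-accessibility, null sets of momenta, countability of paths and invariance, and then treats irreducibility and aperiodicity separately.
We know of no later proof.
For the related mixed HMC sampler, \citet{zhou} also decomposes the kernel into paths, and takes irreducibility of the integrator as an assumption.

However, there is a gap in the accessibility lemma.
Its proof takes for granted that a fixed number of leapfrog steps of fixed size can join any two points of an orthant.
Leapfrog trajectories can be periodic \citep{mackenzie,neal}, and Section~\ref{sec:gauss} shows that this familiar resonance contradicts both the lemma and the theorem.
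Thus the theorem cannot be proved in its literal generality.
Even on $\R^n$, irreducibility of HMC has required hypotheses and real work.
\citet{cances} treat bounded potentials with bounded gradient, \citet{dms} use degree theory for sublinear gradients or small step sizes, and \citet{dgksv} improve the step size condition.
These results need a continuous force, whereas the force in PPHMC can jump at every wall.

In this paper, we show that there is no need to join prescribed pairs of points.
PPHMC is ergodic exactly when each point can reach \emph{some} set of positive measure (Theorem~\ref{thm}).
The proof uses two lemmas.
The first obtains invariance from the fact that reversing a product of symmetric matrices transposes it.
The second obtains a local minorization from Sard's theorem.
Together they imply that the closure of an absorbing set is open, and connectedness does the rest.
We then verify the condition in several settings, including the phylogenetic one for which PPHMC was designed.

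The ingredients have a history.
Proving invariance through involutions and momentum flips is standard \citep{tierney,andrieu}.
The passage from a large reachable set to a rank condition, and then to a minorization, comes from control theory; see \citet{jakubczyk}, \citet[Chapter 7]{meyn} and \citet{chotard}.
Connectedness and a fully supported invariant measure are used to prove unique ergodicity by \citet{hairer} and \citet{benaim}, and a recent preprint on shear flows uses the same device to avoid checking topological irreducibility \citep{shear}.
Our contribution is to combine these ideas for the discontinuous dynamics of PPHMC, and thereby to find the exact scope of its ergodicity theorem.
We use none of the lemmas of \citet{dinh}.

\section{Mathematical framework}

\subsection{Distributions on orthant complexes}

An orthant complex consists of copies of $\R_{\ge0}^n$, indexed by a set $\Gamma$ of \emph{topologies} and glued along faces.
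Each point lies in finitely many orthants.
\citet{dinh} assume that coordinates agree on shared faces, that the graph of orthants sharing a facet has finite diameter, and that the potential $U$ is continuous and is smooth up to the boundary of each orthant.

Orthants that share a facet share their origin.
Hence all the orthants do, and $\Gamma$ is finite.
Write $\tau\sim_i\tau'$ when the two orthants have the same \emph{wall} $\{q_i=0\}$.
The walls have measure zero, so we work on the disjoint union of open orthants
\[
\X=\bigcup_{\tau\in\Gamma}O_\tau,\qquad O_\tau=\{\tau\}\times(0,\infty)^n,
\]
with Lebesgue measure $\mu$.
We need only the following consequences of their assumptions.

\begin{Assumption}\label{as:graph}
$\Gamma$ is finite, each $\sim_i$ is an equivalence relation, and the graph joining $\tau$ to $\tau'$ when $\tau\sim_i\tau'$ for some $i$ is connected.
\end{Assumption}

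\begin{Assumption}\label{as:U}
$U$ is $C^\infty$ on each $O_\tau$, and $e^{-U}$ is integrable.
\end{Assumption}

The target $\pi\propto e^{-U}\mu$ has the same null sets as $\mu$.
Let $M_i$ be the stochastic matrix that replaces $\tau$ by a uniformly chosen member of its $\sim_i$-class.
It is symmetric, its diagonal is positive, and its nonzero entries are at least $1/|\Gamma|$.

\subsection{The leap-prog integrator}

Fix a step size $\epsilon>0$.
A \emph{leap-prog step} acts on $(\tau,q,p)\in\X\times\R^n$ by a kick, a drift and another kick.
A \emph{kick} replaces $p$ by $p-\frac\epsilon2\nabla U(\tau,q)$.
A \emph{drift} moves $q$ with velocity $p$ for time $\epsilon$; on meeting wall $i$, it negates $p_i$ and updates $\tau$ by $M_i$.

Put $y=q+\epsilon p$.
The drift meets wall $i$ exactly when $y_i\le0$, and then only once, at time $q_i/|p_i|$.
Call the drift \emph{generic} if no $y_i$ is zero and no two hitting times coincide.
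This holds on an open set of $(q,p)$ of full measure.
If a generic drift meets the walls $i_1,\dots,i_r$ in that order, its effect is
\begin{equation}\label{eq:drift}
(q,p)\mapsto(|y|,\ \sgn(y)\,p),\qquad
\Pr(\tau\to\tau')=(M_{i_1}\cdots M_{i_r})(\tau,\tau'),
\end{equation}
where absolute values, signs and products of vectors are taken coordinatewise.

\section{Hamiltonian Monte Carlo on orthant complexes}

Fix $T\ge1$ and let $H(\tau,q,p)=U(\tau,q)+\|p\|^2/2$.
From $x=(\tau,q)$, PPHMC draws a standard Gaussian $p$, applies $T$ leap-prog steps to $s=(x,p)$, and negates the momentum.
It accepts the resulting state $s'$ with probability $\min(1,e^{H(s)-H(s')})$.
We write $P$ for the transition kernel of the position.

We adopt a convention for non-generic drifts.
If a drift ends on a wall, the proposal is rejected.
Otherwise, if it meets two walls at once, it updates $(q,p)$ by \eqref{eq:drift} and keeps its initial topology.
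By Lemma~\ref{lem:inv}, this leaves the law of the original chain unchanged for almost every starting point.
The remaining starting points are discussed in Appendix~\ref{app:conv}.

\subsection{Two properties of the kernel}

Both of the following lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{Lemma}[Invariance]\label{lem:inv}
$P$ is reversible with respect to $\pi$.
From almost every starting point, all drifts are almost surely generic.
\end{Lemma}

The \emph{reachable set} $R(x)$ consists of $x$ and of every point at which a finite sequence of accepted proposals from $x$ can end, for some choice of momenta and of permitted topologies.

\begin{Lemma}[Local minorization]\label{lem:small}
$R(x)$ is a Borel set.
If $\mu(R(x))>0$, there are an open neighborhood $V$ of $x$, an integer $m\ge1$ and a nonzero measure $\nu$ such that $P^m(x',\cdot)\ge\nu$ for all $x'\in V$.
\end{Lemma}

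\subsection{Ergodicity of PPHMC}

As in the proof of \citet{dinh}, \emph{ergodic} means that $P$ preserves $\pi$ and is
\begin{itemize}
\item \emph{$\pi$-irreducible}: for every $x$ and every $B$ with $\pi(B)>0$, we have $P^m(x,B)>0$ for some $m\ge1$;
\item \emph{aperiodic}: there are no $d\ge2$ disjoint sets $A_j$ of positive measure, indexed modulo $d$, with $P(x,A_{j+1})=1$ for all $x\in A_j$.
\end{itemize}
On a space with a countably generated $\sigma$-algebra, these properties imply
\begin{equation}\label{eq:tv}
\|P^m(x,\cdot)-\pi\|_{\mathrm{TV}}\longrightarrow0
\quad\text{for $\pi$-almost every }x
\end{equation}
\citep[Theorem 4]{roberts}.

\begin{Theorem}[Ergodicity]\label{thm}
PPHMC is ergodic if and only if $\mu(R(x))>0$ for every $x\in\X$.
\end{Theorem}

\begin{proof}
The chain started at $x$ never leaves $R(x)$, so the condition is necessary.
Assume that it holds.
We will show that, for every $d\ge1$ and every nonempty Borel set $A$,
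\begin{equation}\label{eq:claim}
P^d(x,A)=1\ \text{ for all }x\in A
\quad\Longrightarrow\quad \pi(A)=1 .
\end{equation}

Let $A$ be such a set, and let $x$ lie in its closure $\bar A$ in $\X$.
Take $V,m,\nu$ from Lemma~\ref{lem:small}.
Replacing $(m,\nu)$ by $(m+j,\nu P^j)$, we may assume that $d$ divides $m$.
Then $P^m(\cdot,A)=1$ on $A$.
Since $V$ contains a point of $A$, we get $\nu(A^c)=0$, and so $\nu(A)>0$.
By invariance,
\[
\pi(A)=\int P^m(x',A)\,\pi(dx')\ \ge\ \pi(A)+\nu(A)\,\pi(V\setminus A).
\]
Thus almost every point of $V$ belongs to $A$, and in particular $V\subset\bar A$.
It follows that $\bar A$ is open as well as closed, so it is a union of orthants $O_\tau$.
Countably many such sets $V$ cover $\bar A$, so $\pi(\bar A\setminus A)=0$.

Suppose that $O_\tau\subset\bar A$ and $\tau\sim_i\tau'$.
By Lemma~\ref{lem:inv}, we can start the chain at a point of $A\cap O_\tau$ from which all drifts are almost surely generic.
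The vector $y$ of the first drift is a nondegenerate Gaussian.
So, with positive probability, that drift meets only wall $i$ and selects $\tau'$, the first proposal is accepted, and all later drifts of the first $d$ proposals keep $\tau'$.
Hence $A$ meets $O_{\tau'}$, and $O_{\tau'}\subset\bar A$.
Assumption~\ref{as:graph} now gives $\bar A=\X$, which proves \eqref{eq:claim}.

Aperiodicity follows, because each of the disjoint sets $A_j$ would have measure one.
For irreducibility, let $\pi(B)>0$ and put $A=\{x:P^m(x,B)=0\text{ for all }m\ge1\}$.
Then $P(x,A)=1$ for $x\in A$.
If $A$ were nonempty, \eqref{eq:claim} would give $\pi(B)=\int_AP(x,B)\,\pi(dx)=0$.
So $A$ is empty.
\end{proof}

\subsection{Verifiable conditions}

To apply the theorem, it is enough to examine a single proposal that keeps its topology $\tau$ at every wall.
Let $Y$ be the set of vectors with no zero coordinate, and put $\hat U(y)=U(\tau,|y|)$ on $Y$.
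The folding map $(y,v)\mapsto(|y|,\sgn(y)v)$ carries straight drifts to the drifts \eqref{eq:drift}, and kicks for $\hat U$ to kicks for $U$.
The position after $j$ leap-prog steps is therefore $|y^{(j)}|$, where
\begin{equation}\label{eq:rec}
\begin{gathered}
y^{(0)}=q,\qquad y^{(1)}=q+\epsilon p-\tfrac{\epsilon^2}{2}\nabla U(\tau,q),\\
y^{(j+1)}=2y^{(j)}-y^{(j-1)}-\epsilon^2\nabla\hat U(y^{(j)}).
\end{gathered}
\end{equation}
We may prescribe $y^{(1)}$ freely by choosing $p$.
Whenever $y^{(1)},\dots,y^{(T)}\in Y$, the point $(\tau,|y^{(T)}|)$ belongs to $R(\tau,q)$.
This leads to the following result (proof in Appendix~\ref{app:cond}).

\begin{Proposition}\label{prop:cond}
PPHMC is ergodic in each of the following cases:
\begin{enumerate}
\item[(a)] $T=1$, with any $U$ and any $\epsilon$;
\item[(b)] $\|\nabla U(\tau,q)\|/\|q\|\to0$ as $\min_iq_i\to\infty$ for each $\tau$, with any $\epsilon$ and any $T$;
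\item[(c)] at every point of $\X$, all eigenvalues of $\epsilon^2\nabla^2U$ are less than $4\sin^2\frac{\pi}{2T}$.
\end{enumerate}
\end{Proposition}

Case (b) is an analog of the Euclidean result of \citet{dms}, and the constant in (c) is the one in \citet[Theorem 18]{dgksv}.
As in \citet{livingstone}, case (a) also gives ergodicity for \emph{every} $U$ and $\epsilon$ if $T$ is redrawn independently at each iteration and equals $1$ with positive probability.
Indeed, the mixture preserves $\pi$ and dominates a positive multiple of an irreducible, aperiodic kernel.

\section{Examples}

\subsection{A resonant Gaussian}\label{sec:gauss}

Our first example shows that the condition in Theorem~\ref{thm} can fail, and that the constant in Proposition~\ref{prop:cond}(c) is sharp.

\begin{Proposition}
Let $\epsilon>0$ and $T\ge2$.
On any orthant complex as above, the potential
\[
U(\tau,q)=\frac{2}{\epsilon^2}\sin^2\Bigl(\frac{\pi}{2T}\Bigr)\|q\|^2
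\]
satisfies the assumptions of \citet{dinh}, but PPHMC never changes $q$.
\end{Proposition}

\begin{proof}
The potential is smooth and does not depend on $\tau$, so \eqref{eq:rec} holds whichever topologies are selected.
With $\theta=\pi/T$, it reads $y^{(j+1)}+y^{(j-1)}=2\cos\theta\;y^{(j)}$.
Since $\sin\theta\ne0$, its solution is $y^{(j)}=q\cos j\theta+b\sin j\theta$ for some vector $b$.
Hence $|y^{(T)}|=q$ for every momentum.
\end{proof}

The simplest instance is $U=\|q\|^2/2$ with $\epsilon=\sqrt2$ and $T=2$.
Convergence to $\pi$ fails from almost every starting point, so the counterexample does not depend on how non-generic drifts are treated.

\subsection{The phylogenetic posterior}

Consider unrooted binary trees with $N$ labeled leaves and $n=2N-3$ branch lengths.
Number the edges of one tree.
Let $\Gamma$ consist of all edge-numbered trees obtained from it by nearest neighbor interchanges, where each new edge inherits the number of the edge it replaces.
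Write $\tau\sim_i\tau'$ if the trees are equal or differ by an interchange at edge $i$.
Assumption~\ref{as:graph} then holds, without any need for a single numbering that is consistent across all topologies.

Interchanges connect all topologies \citep{robinson}, and an interchange gives a bijection between the numberings in $\Gamma$ of the two topologies it joins.
Each topology therefore occurs equally often in $\Gamma$.
Forgetting the numbers sends $\pi$ to the posterior on trees.
It also sends our chain to PPHMC on trees, since the law of the momentum is invariant under permutations.

\begin{Corollary}
For the Jukes--Cantor likelihood, with a uniform prior on topologies and independent exponential priors on branch lengths, PPHMC is ergodic for every $\epsilon>0$ and $T\ge1$.
\end{Corollary}

\begin{proof}
On an alphabet $\Omega$, the transition probabilities along an edge of length $t$ are
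\[
|\Omega|^{-1}+(\delta_{ab}-|\Omega|^{-1})e^{-\beta t},\qquad a,b\in\Omega,
\]
for some $\beta>0$.
They are smooth and positive for $t>0$.
For $t\ge1$ they are bounded away from zero and have bounded derivatives.
The likelihood $L\le1$ is a polynomial in these quantities with positive coefficients.
So Assumption~\ref{as:U} holds, and $\nabla\log L$ is bounded on $\{\min_iq_i\ge1\}$.
The prior adds a constant vector to $\nabla U$, and Proposition~\ref{prop:cond}(b) applies.
\end{proof}

This is the model in the experiments of \citet{dinh}.
The proof works with or without the positive lower bound on pendant branch lengths that their theory imposes.

\section{Conclusion}

PPHMC fails to be ergodic only when some starting point is confined to a null set.
Resonance can cause such confinement, but it cannot do so for the phylogenetic posterior above.
Once confinement is excluded, invariance and connectedness give ergodicity with no control of long trajectories and no regularity at the walls.
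Like the original theorem, our result gives no rate of convergence and does not cover the refractive surrogate version of the algorithm.

\appendix
\section{Appendix}

\subsection{Properties of the kernel}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Let $\lambda$ be Lebesgue measure on $\X\times\R^n$.
Call a kernel $S$ \emph{symmetric} if $\int f\,Sg\,d\lambda=\int g\,Sf\,d\lambda$ for all measurable $f,g\ge0$.
A product of symmetric kernels that reads the same in both directions is symmetric.
Write $K$, $D$ and $F$ for the kick, the drift and the momentum flip, with products in order of execution.
We give $D$ mass zero when the drift ends on a wall.

The kernels $F$ and $KF$ are volume-preserving involutions, so they are symmetric.
By \eqref{eq:drift}, $DF$ acts on each coordinate by
\[
(q_i,p_i)\mapsto
\begin{cases}
(q_i+\epsilon p_i,\,-p_i)&\text{if }y_i>0,\\
(-q_i-\epsilon p_i,\,p_i)&\text{if }y_i<0.
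\end{cases}
\]
Each formula is a linear involution of determinant $-1$ that maps its own region onto itself.
The second changes the hitting time from $t$ to $\epsilon-t$.
So, on generic pairs $(q,p)$, $DF$ is a volume-preserving involution that reverses the order of the walls.
Reversing the product $M_{i_1}\cdots M_{i_r}$ transposes it, and hence $DF$ is symmetric.

It follows that $C=(KF)F(DF)F(KF)=KDKF$ is symmetric, and so is the proposal kernel
\[
Q=(KDK)^TF=CFC\cdots FC .
\]
Starting from $\pi$, accepted proposals have joint measure proportional to
\[
\min\bigl(e^{-H(s)},e^{-H(s')}\bigr)\,\lambda(ds)\,Q(s,ds'),
\]
which is symmetric in $s$ and $s'$.
Integrating out the momenta and adding the rejections, which lie on the diagonal, proves reversibility.

Finally, $DF$ is symmetric and has mass one almost everywhere, so it preserves $\lambda$.
Hence $D$ preserves $\lambda$, as does $K$.
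In a chain started from $\pi$, the state entering each drift therefore has an absolutely continuous law, and the drift is almost surely generic.
\end{proof}

The next proof uses Sard's theorem: a $C^\infty$ map from an open subset of $\R^k$ to $\R^n$ sends the set where its derivative has rank less than $n$ to a null set.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
The set of $(q,p)$ from which a drift can lead from $\tau$ to $\tau'$ without ending on a wall is open.
For $\tau'=\tau$ it is the set where no $y_i$ vanishes.
For $\tau'\ne\tau$ it consists of generic pairs, near which the order of the walls is constant.
On this set the new $(q,p)$ is a smooth function of the old, and $\tau'$ has probability at least $|\Gamma|^{-n}$.

Consider $m$ successive proposals from $x'$, all treated as accepted, with momenta $z\in\R^{mn}$.
Fix the sequence $\omega\in\Gamma^{mT}$ of topologies at the ends of their drifts.
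By the previous paragraph, the pairs $(x',z)$ for which $\omega$ is possible form an open set.
On it the final position $\phi_\omega(x',z)$ is smooth, and $\omega$ has probability at least $|\Gamma|^{-nmT}$.
The set $R(x)$ is the union of $\{x\}$ and the images of the countably many maps $\phi_\omega(x,\cdot)$.
In particular, it is $\sigma$-compact.

If $\mu(R(x))>0$, Sard's theorem gives $m$, $\omega$ and a point $z$ at which $\partial_z\phi_\omega(x,z)$ has rank $n$.
Split the coordinates of $z$ as $(u,v)$, with $u\in\R^n$ and $\partial_u\phi_\omega$ invertible at this point.
By the inverse function theorem,
\[
(x',u,v)\mapsto\bigl(x',\phi_\omega(x',u,v),v\bigr)
\]
is a diffeomorphism from a neighborhood of $(x,z)$ onto a product $V\times W\times W'$ of nonempty open sets.
(The last factor is absent if $m=1$.)
Shrink these sets so that the absolute Jacobian, the Gaussian density of the momenta and the $m$ acceptance probabilities are all bounded away from $0$ and $\infty$.
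Changing variables then gives a constant $c>0$ with
\[
P^m(x',B)\ge c\,\mu(B\cap W)
\]
for all $x'\in V$ and all Borel sets $B$.
\end{proof}

\subsection{Verifiable conditions}\label{app:cond}

\begin{proof}[Proof of Proposition~\ref{prop:cond}]
Fix $x=(\tau,q)$.
In each case we use \eqref{eq:rec} to show that $R(x)$ contains a nonempty open set, so that Theorem~\ref{thm} applies.

(a) We can choose any $y^{(1)}\in(0,\infty)^n$, so $R(x)\supset O_\tau$.

(b) Let $B$ be the closed ball of radius $1/2$ about $\mathbf 1=(1,\dots,1)$, and take $y^{(1)}=ru$ with $u\in B$.
Induction in \eqref{eq:rec} gives $y^{(j)}=jru+o(r)$ as $r\to\infty$, uniformly for $u\in B$ and $0\le j\le T$.
For large $r$, the vectors $y^{(1)},\dots,y^{(T)}$ therefore have positive coordinates, and $f(u)=y^{(T)}/(Tr)$ is continuous on $B$ with $\|f(u)-u\|\le1/4$.
If $\|w-\mathbf 1\|\le1/4$, the map $u\mapsto w+u-f(u)$ sends $B$ into itself.
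By Brouwer's theorem it has a fixed point, at which $f(u)=w$.
Thus $R(x)$ contains a ball.

(c) Put $E_1=(0,\infty)^n$ and $E_l=\{y^{(1)}\in E_{l-1}:y^{(l)}\in Y\}$.
These sets are open.
We claim that $y^{(1)}\mapsto y^{(l)}$ has invertible derivative on $E_{l-1}$ for $2\le l\le T$.
Otherwise, differentiating \eqref{eq:rec} along a vector $\xi_1\neq0$ in its kernel gives vectors $\xi_j$ with $\xi_0=\xi_l=0$ and
\[
\sum_{j=1}^{l-1}\langle\xi_j,\,2\xi_j-\xi_{j-1}-\xi_{j+1}\rangle
=\sum_{j=1}^{l-1}\langle\xi_j,\,\epsilon^2\nabla^2\hat U(y^{(j)})\,\xi_j\rangle .
\]
The second-difference matrix on the left has eigenvectors $(\sin\frac{jk\pi}{l})_j$ and eigenvalues $4\sin^2\frac{k\pi}{2l}$, for $1\le k<l$.
So the left side is at least $4\sin^2\frac{\pi}{2T}\sum_j\|\xi_j\|^2$.
The right side is strictly smaller than this, because $\nabla^2\hat U(y)$ is conjugate to $\nabla^2U(\tau,|y|)$ by a diagonal matrix of signs.
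This contradiction proves the claim.

Each of these maps is therefore open.
Since $Y$ is dense, induction shows that $E_T$ is nonempty.
Its image under $y^{(1)}\mapsto(\tau,|y^{(T)}|)$ is a nonempty open subset of $R(x)$.
\end{proof}

\subsection{Non-generic drifts}\label{app:conv}

The algorithm of \citet{dinh} continues a trajectory after a drift that ends on a wall.
When several walls are met at once, it chooses uniformly among all orthants containing the current point.
The necessity in Theorem~\ref{thm} is stated for our convention, but the positive conclusions carry over to their algorithm, as follows.

Suppose that $\mu(R(x))>0$ for every $x\in\X$.
By Lemma~\ref{lem:inv}, the two chains have the same law from almost every starting point.
So their chain preserves $\pi$ and satisfies \eqref{eq:tv}, and is therefore aperiodic.
Let $x\in\X$ and $\pi(B)>0$.
Our chain reaches $B\setminus\{x\}$ from $x$ with positive probability and, since rejections do not move it, can do so through accepted proposals alone.
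Their algorithm can always keep the current topology, so it makes each such proposal with at least $|\Gamma|^{-nT}$ times our probability.
Hence it too reaches $B$ from $x$.

In the three cases of Proposition~\ref{prop:cond}, starting points on walls are covered as well, provided that $U$ is smooth up to the boundary as they assume.
The proof of that proposition uses only vectors $y^{(1)}$ with positive coordinates, so it applies unchanged when $q$ lies on a wall.
It gives a nonempty open set of momenta whose proposals can end in $\X$.
Their chain is then $\pi$-irreducible on the whole complex.

\end{document}
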